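# A Short Analysis of the First-Order Primal-Dual Potential Reduction Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Ye's iteration bound for the first-order primal-dual potential reduction algorithm, which minimizes a convex function with Lipschitz parameter $\gamma$ on the simplex in $R^n$. One inequality for the potential function handles the primal step, the dual step and the starting point. From a nearly centered start, the average duality gap drops from $\mu^0$ to $\epsilon\le\mu^0/2$ within $O((1+\gamma/\epsilon)\sqrt n\ln(\mu^0/\epsilon))$ iterations. This is Ye's bound when $\epsilon\le\gamma$, a condition implied by the assumptions of his derivation. The proof is self-contained and gives explicit constants for every $n$.

## 1 Convex Minimization on the Simplex

The problem studied in this note is

$$\begin{array}{ll}\text{Minimize} & f(x)\\ \text{Subject to} & e^Tx=1,\ x\ge 0.\end{array}\tag{1}$$

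Here $e=(1,\dots,1)^T\in R^n$, and $f$ is convex and differentiable. We assume that, for some $\gamma>0$ and all feasible $x$ and $x+d$,

$$f(x+d)\le f(x)+\nabla f(x)^Td+\frac\gamma2\|d\|^2.\tag{2}$$

Norms are Euclidean, and $X=\mathrm{diag}(x)$.

Call $(\delta,s)$ a *dual pair* if

$$s=\nabla f(z)-\lambda e>0,\qquad \delta=f(z)-s^Tz$$

for some feasible $z$ and some scalar $\lambda$. For feasible $x$, convexity and $e^T(x-z)=0$ give $f(x)\ge f(z)+s^T(x-z)$, that is,

$$f(x)-\delta\ge s^Tx>0.\tag{3}$$

So the *gap* $f(x)-\delta$ bounds the error of $x$.

Ye [8, Theorem 6] bounded the number of iterations that his first-order algorithm needs to make this gap small. His proof adapts the linear programming analysis of [7]. It rests on a three-part lemma about the dual step: the new slack is positive, the new pair is nearly centered, and the gap contracts. The last two parts come from an orthogonal decomposition and a quadratic minimization. The potential is then split into a centrality term and a gap term, which are bounded separately. The final count takes $n$ large and presumes that the average gaps satisfy $2\mu^k\le2\mu^0\ll\gamma$.

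The closest shorter arguments we know are those for linear programming by Freund [2], Goemans [3], and Bertsimas and Tsitsiklis [1]. They work directly with the formula for the new slack in terms of the projected gradient, and we borrow this from them. They still estimate the centrality and the gap ratio separately, by an argument different from the one for the primal step.

Our observation is that neither estimate is needed. If the whole gap term of the potential is replaced by its tangent, the terms linear in the projected gradient cancel exactly in the dual step. That step then becomes a substitution into the inequality already needed for the primal step.

The other ingredients are known. The potential and its lower bound go back to Tanabe [5] and Todd and Ye [6], and the quadratic estimate of the logarithmic barrier goes back to Karmarkar [4]. The algorithm, relation (3) and the primal-step calculation are from [8]. Everything we use is proved below.

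## 2 Primal-Dual Potential Reduction and Its Complexity

### 2.1 The Potential Function

Let $\rho=n+\sqrt n$. An *iterate* consists of a feasible $x>0$ and a dual pair $(\delta,s)$. With it we associate

$$g=f(x)-\delta,\qquad \mu=\frac gn,\qquad t=\frac g\rho,\qquad \phi=\rho\ln\mu-\sum_j\ln(x_js_j).$$

Up to an additive constant, $\phi$ is the potential of [8]. By (3) and the arithmetic-geometric mean inequality, $\prod_jx_js_j\le\mu^n$. Hence

$$\phi\ge\sqrt n\ln\mu.\tag{4}$$

Besides $\ln r\le r-1$, we use

$$0.3\,r^2\le r-\ln(1+r)\le r^2\qquad(-1/2\le r\le1).\tag{5}$$

To see this, write the middle term as $r^2\int_0^1\frac{\tau\,d\tau}{1+\tau r}$. Since $1/2\le1+\tau r\le1+\tau$, the integral lies between $1-\ln2>0.3$ and $1$.

**Lemma 1.** *Take two iterates, the second marked by $+$. Suppose that $x_j^+s_j^+=w_j(1+u_j)$ for all $j$, where $w>0$ and $\|u\|\le1/2$. Then*

$$\phi^+\le\rho\ln\mu-\sum_j\ln w_j+\left[\frac{g^+-g}{t}-e^Tu\right]+\|u\|^2.$$

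*Proof.* Add $\rho\ln(\mu^+/\mu)\le\rho(g^+/g-1)=(g^+-g)/t$ to the inequalities $-\ln(1+u_j)\le-u_j+u_j^2$. $\square$

### 2.2 The Primal and Dual Steps

At an iterate, define the multiplier $\lambda$ and the scaled projected gradient $p$ by

$$X(\nabla f(x)-\lambda e)=t(e+p),\qquad x^Tp=0.\tag{6}$$

Explicitly, $\lambda=(x^TX\nabla f(x)-t)/\|x\|^2$. Given a threshold $\theta\in(0,1/2]$, the algorithm takes one of two steps.

* **Primal step**, if $\|p\|\ge\theta$. Keep $(\delta,s)$ and set
$$x^+=X\Big(e-\beta\frac p{\|p\|}\Big),\qquad \beta=\frac{\theta}{2+\gamma/t}.$$
* **Dual step**, if $\|p\|<\theta$. Keep $x$ and set
$$s^+=\nabla f(x)-\lambda e,\qquad\delta^+=f(x)-x^Ts^+.$$

These are the steps of [8, Theorem 5], where $\theta=\alpha\sqrt{n/(n+\alpha^2)}$ for a constant $\alpha\in(0,1/2]$. For that choice, $\theta^2\ge4\alpha^2/5$.

**Lemma 2.** *Either step produces an iterate, and*

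$$\phi^+\le\phi-\frac{\theta^2}{5(1+\gamma/\mu)}.$$

*Proof.* For a primal step, let $u=-\beta p/\|p\|$. Then $x^Tu=0$ and $\|u\|=\beta\le1/2$, so $x^+=x+Xu$ is feasible and positive. By (2), (6) and $\|Xu\|\le\|u\|$,

$$g^+-g\le t(e+p)^Tu+\frac\gamma2\beta^2.$$

Lemma 1 with $w=Xs$ gives

$$\phi^+-\phi\le p^Tu+\Big(1+\frac\gamma{2t}\Big)\beta^2=-\beta\|p\|+\frac{\beta\theta}2\le-\frac{\theta^2}{2(2+\gamma/t)}.\tag{7}$$

This suffices, because $t\ge\mu/2$.

For a dual step, (6) reads $Xs^+=t(e+p)$. Thus $s^+>0$, so $(\delta^+,s^+)$ is a dual pair with $z=x$, and $g^+=t(n+e^Tp)$. Apply Lemma 1 with $w=te$ and $u=p$. The bracket equals $n-\rho=-\sqrt n$. Since $\mu/t=1+1/\sqrt n$,

$$\phi^+\le\sqrt n\ln\mu+\Big(n\ln\Big(1+\frac1{\sqrt n}\Big)-\sqrt n\Big)+\|p\|^2\le\phi-0.3+0.25.$$

The last inequality uses (4), then (5) at $r=1/\sqrt n$, then $\|p\|\le1/2$. This suffices, because $\theta^2/5\le0.05$. $\square$

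### 2.3 The Starting Point and the Iteration Count

As in [8], take $x^0=e/n$, $s^0=\nabla f(x^0)-\lambda^0e$ and $\delta^0=f(x^0)-(x^0)^Ts^0$. Choose $\lambda^0$ so that $\mu^0>0$ and

$$X^0s^0=\mu^0(e+u),\qquad\|u\|\le1/2.\tag{8}$$

Any sufficiently negative $\lambda^0$ works: the vector $X^0s^0-\mu^0e$ does not depend on $\lambda^0$, while $\mu^0\to\infty$ as $\lambda^0\to-\infty$.

Since $(x^0)^Ts^0=n\mu^0$, we have $e^Tu=0$. Lemma 1, with both iterates equal to the initial one and $w=\mu^0e$, gives $\phi^0\le\sqrt n\ln\mu^0+1/4$.

Now suppose that $\mu^0,\dots,\mu^K$ all exceed $\epsilon$. By Lemma 2 and (4),

$$\frac{K\theta^2}{5(1+\gamma/\epsilon)}\le\phi^0-\phi^K<\sqrt n\ln\frac{\mu^0}\epsilon+\frac14.$$

This proves the main theorem.

**Theorem 3.** *Let $f$ be convex and satisfy (2), let $\theta\in(0,1/2]$, and start the algorithm as in (8). For every $n\ge1$ and $0<\epsilon<\mu^0$, it reaches $\mu^k\le\epsilon$ within*

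$$\left\lceil\frac5{\theta^2}\Big(1+\frac\gamma\epsilon\Big)\Big(\sqrt n\ln\frac{\mu^0}\epsilon+\frac14\Big)\right\rceil$$

*iterations. In particular, for $\theta$ bounded below by a positive constant, it reaches*

* *$\mu^k\le\epsilon$ in $O(\gamma\sqrt n\ln(\mu^0/\epsilon)/\epsilon)$ iterations, if $\epsilon\le\min\{\gamma,\mu^0/2\}$;*
* *$\mu^k/\mu^0\le\epsilon$ in $O(\gamma\sqrt n\ln(1/\epsilon)/(\epsilon\mu^0))$ iterations, if $\epsilon\le\min\{\gamma/\mu^0,1/2\}$.*

These are the two bounds of [8, Theorem 6], and the ranges of $\epsilon$ lose nothing. The factor $1/2$ only keeps the logarithm away from zero. The condition involving $\gamma$ follows from the assumption $2\mu^0\ll\gamma$ made in [8, Section 3.3].

Some condition involving $\gamma$ is necessary. For $f\equiv0$, every $\gamma>0$ satisfies (2), and $p=0$ throughout. Each step divides $\mu$ by $1+1/\sqrt n$, so at least $\sqrt n\ln(\mu^0/\epsilon)$ steps are needed however small $\gamma$ is.

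The summary of the algorithm after Theorem 5 of [8] prints the threshold as $\alpha n/(n+\alpha^2)$, without the square root. This number lies between $3\theta/4$ and $\theta$. If it is used with the same $\beta$, the equality in (7) still gives a decrease of at least $\beta\theta/4$. Lemma 2 and Theorem 3 then hold with $8$ in place of $5$.

## 3 The Primal Algorithm, the Box and Linear Programming

The other complexity bounds of [8] follow from the same calculations.

### 3.1 The Primal Algorithm

Suppose that the optimal value of (1) is $0$. The primal algorithm starts at $x^0=e/n$, fixes $\delta=0$, and takes only primal steps, with $\theta=1$.

As long as $f(x)>0$, we have $\|p\|\ge1$. Otherwise the dual-step formulas would give a dual pair with $\delta^+=t(\sqrt n-e^Tp)>0$, contradicting (3) at a minimizer.

The proofs of Lemma 1 and (7) need only $s>0$ and positive gaps, rather than dual feasibility, and $\beta\le1/2$ still holds. So (7) applies with $s=e$, and each step between points with $f>\epsilon$ lowers $\phi$ by at least $1/(4+2\rho\gamma/\epsilon)$. On the other hand, $\prod_jx^k_j\le n^{-n}$ gives $\phi^0-\phi^k\le\rho\ln(f(x^0)/f(x^k))$. We obtain the following.

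**Corollary 4.** *Let $f$ be convex, satisfy (2), and have minimum $0$ on the simplex. For $0<\epsilon<f(x^0)$, the primal algorithm reaches $f(x^k)\le\epsilon$ within*

$$\left\lceil2\rho\Big(2+\frac{\rho\gamma}\epsilon\Big)\ln\frac{f(x^0)}\epsilon\right\rceil$$

*iterations.*

Since $2\epsilon+\rho\gamma\le2\max\{2f(x^0),\rho\gamma\}$, this gives [8, Theorem 3], up to rounding to an integer.

### 3.2 The Box

Lemma 2 holds for any feasible set $\{x\ge0:Ax=b\}$ contained in the unit cube. Replace $\lambda e$ by $A^T\lambda$ throughout. In (6), let $p$ be the orthogonal projection of $X\nabla f(x)/t-e$ onto the null space of $AX$. The proofs are otherwise unchanged.

The box $0\le x\le e$ has this form in the $2n$ variables $(x,e-x)$. Start at $x^0=e/2$ with slack $(\nabla f(x^0)+Me,\,Me)$, which satisfies (8) for large $M$. Theorem 3 then holds with $2n$ in place of $n$, which gives [8, Corollary 7].

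### 3.3 Linear Programming

To find a point of the simplex in a given linear subspace, one may minimize $f(x)=\frac12\|Px\|^2$, where $P$ is the orthogonal projector onto the orthogonal complement of that subspace. Then (2) holds with $\gamma=1$. For $\epsilon\le\min\{1,\mu^0/2\}$, Theorem 3 gives $\mu^k\le\epsilon$ in $O(\sqrt n\ln(\mu^0/\epsilon)/\epsilon)$ iterations, as in [8, Corollary 8].

## References

[1] D. Bertsimas and J. N. Tsitsiklis, *Introduction to Linear Optimization*, Athena Scientific, 1997, Chapter 9.

[2] R. M. Freund, Polynomial-time algorithms for linear programming based only on primal scaling and projected gradients of a potential function, *Math. Programming* 51 (1991) 203–222.

[3] M. X. Goemans, Linear programming, lecture notes for 18.415/6.854 Advanced Algorithms, MIT, 1994.

[4] N. Karmarkar, A new polynomial-time algorithm for linear programming, *Combinatorica* 4 (1984) 373–395.

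[5] K. Tanabe, Centered Newton method for mathematical programming, in *System Modelling and Optimization*, Lecture Notes in Control and Information Sciences 113, Springer, 1988, 197–206.

[6] M. J. Todd and Y. Ye, A centered projective algorithm for linear programming, *Math. Oper. Res.* 15 (1990) 508–529.

[7] Y. Ye, An $O(n^3L)$ potential reduction algorithm for linear programming, *Math. Programming* 50 (1991) 239–258.

[8] Y. Ye, On first-order potential reduction algorithms for linear programming, teaching note for MS&E310, Stanford University, 2015; updated May 20, 2016.
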